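\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Phantom Singular Values and the Convergence of the Structured FEAST-SVD Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FEAST-SVD algorithm of Liu, Shan, and Shao feeds two-sided Ritz vectors back into a contour filter for the Jordan--Wielandt matrix.
This feedback is nonlinear, and we ask where it leads.
For the trapezoidal rule and a tall matrix with too few small singular values to fill the block, we find locally attracting fixed points with spurious Ritz values.
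These \emph{phantom singular values} have a closed formula, and they can equal a desired singular value.
As a consequence, for twelve nodes on an ellipse of aspect ratio five, every interval $(\alpha,\beta)$ with $\beta\geq50\alpha>0$, and every block size $\ell\geq2$, there is a $(3\ell-1)\times2\ell$ matrix on which the algorithm fails, in exact arithmetic, from almost every initial guess.
On the positive side, for a general filter satisfying a weighted gap condition and a sufficiently good starting block, we prove that the trial subspaces capture the desired singular vectors at an explicit rate that is sharp in the worst case.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The FEAST algorithm~\cite{Polizzi} computes the eigenvalues in an interval by applying a rational filter, obtained from a contour integral, to a block of vectors.
Its convergence theory rests on the fact that it is subspace iteration with that filter~\cite{TP}.
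The Rayleigh--Ritz projection only changes the basis of the current subspace, so it has no influence on later subspaces.

For the singular values of a matrix $A$, the filter can be applied to the Jordan--Wielandt matrix
\[
\check A=\bmat{&A\\A^*&}.
\]
Jia and Zhang~\cite{JZ} do this with a polynomial filter.
They split the filtered block into left and right parts for the extraction, but continue from the unsplit block, and their convergence theorems use the resulting linearity.
Liu, Shan, and Shao~\cite{LSS} exploit the structure further.
Their FEAST-SVD algorithm orthogonalizes the two parts separately, pairs them again by a two-sided Rayleigh--Ritz projection, and filters the new pairs.
It also doubles the block in the first iteration.
The effect of the doubling is studied in~\cite[Appendix]{LSS} and in~\cite{LMS}, in both cases through ordinary subspace iteration.

However, the new pairing changes the subspace, so FEAST-SVD is \emph{not} subspace iteration.
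In this work we ask what it converges to.
We have found no earlier analysis of this question, and we obtain three answers.

First, the iteration has attractors that do not consist of singular triplets.
Let $r$ be the trapezoidal filter for $(\alpha,\beta)$, and let $A$ be tall with simple singular values.
Suppose that fewer singular values lie below $\alpha+\beta$ than the block has columns, and that the null space of $A^*$ is large enough to hold the surplus columns.
Then, near an attracting set of fixed points, the surplus Ritz values converge to
\begin{equation}
\label{eq:theta}
\theta(s)=s\,\frac{r(s)-r(-s)}{2r(0)-r(s)-r(-s)},
\end{equation}
where $s$ runs through the next singular values of $A$ (Theorem~\ref{thm:phantom}).
We call these limits \emph{phantom singular values}.
They can lie anywhere in $(0,\alpha+\beta)$.

Second, a phantom can prevent convergence.
For the quadrature parameters of~\cite{LSS}, any interval with $\beta\geq50\alpha>0$, and any block size $\ell\geq2$, we construct a $(3\ell-1)\times2\ell$ matrix with condition number below $60$ and one desired singular value.
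From almost every initial guess, in exact arithmetic, the complete algorithm produces residuals that all eventually exceed $0.7\norm A$ (Corollary~\ref{cor:failure}).
Ordinary FEAST with the same filter and block size succeeds on this matrix.

Third, the pairing can do only limited harm to the trial subspaces.
Under a gap condition and for a sufficiently good starting block, they capture a singular triplet with singular value $\sigma$ at the rate of subspace iteration with $\lvert r(\lambda)\rvert$ replaced by $\lvert r(\lambda)\rvert\max\{1,\lvert\lambda\rvert/\sigma\}$ on the unwanted spectrum.
This weight is sharp in the worst case (Theorem~\ref{thm:rate} and Section~\ref{subsec:sharp}).

It is well known that a spurious Ritz value near an eigenvalue can spoil a Ritz vector; see~\cite{JS}, and~\cite{JL,Shao} for recent remedies.
The zero eigenvalues of $\check A$ are also a familiar obstacle for small singular values of rectangular matrices~\cite{WS}.
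The closest example we know is due to Tang and Polizzi~\cite{TP}, who obstruct FEAST with a deliberately chosen starting block.
In our example the iteration itself creates the spurious value, and the value does not depend on the start.
A random restart therefore does not help.

Section~\ref{sec:preliminary} describes the iteration and the filter.
Phantom singular values are derived in Section~\ref{sec:phantom}, and the counterexample is given in Section~\ref{sec:failure}.
Section~\ref{sec:rate} treats the trial subspaces, and Section~\ref{sec:conclusions} concludes.
The Appendix contains the stability analysis.

\section{Preliminaries}
\label{sec:preliminary}

\subsection{The FEAST-SVD iteration}
We work over $\mathbb R$ or $\mathbb C$, in exact arithmetic, and $\norm\cdot$ is the $2$-norm.
Let $A$ be $m\times n$, let $0<\alpha<\beta$, and let $r$ be a real rational function with no poles on the spectrum of $\check A$.
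Given a block $Z$ with $m+n$ rows, one step of~\cite[Algorithm~1]{LSS} is as follows.
\begin{enumerate}
\item Compute $r(\check A)Z$ and split it into $\hat U$ ($m$ rows) and $\hat W$ ($n$ rows).
\item Choose orthonormal bases $U$ of $\mathcal U=\Span(\hat U)$ and $W$ of $\mathcal W=\Span(\hat W)$ such that $U^*AW$ is diagonal and nonnegative.
Its diagonal entries are the Ritz values.
\item Continue with $Z=\bigl[\begin{smallmatrix}U\\W\end{smallmatrix}\bigr]$.
\end{enumerate}
The initial guess consists of orthonormal $U$ and $W$ with $\ell$ columns each.
The first iteration is \emph{augmented}: it uses $Z=\bigl[\begin{smallmatrix}U&U\\W&-W\end{smallmatrix}\bigr]$ and keeps the $\ell$ Ritz triplets whose values are closest to $(\alpha,\beta)$.
A rule based on residuals applies if more than $\ell$ values lie in the interval, which will not happen below.

We call $(\mathcal U,\mathcal W)$ a \emph{state}, and we call orthonormal bases \emph{paired} if $U^*AW$ is Hermitian positive definite.
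If no Ritz value is zero, paired bases are unique up to a common unitary factor.
Multiplying both bases by the same nonsingular matrix does not affect the next state.
An unaugmented step is therefore a map $T$ on states, which is smooth where the Ritz values are nonzero and $\hat U$, $\hat W$ have full rank.
For $\ell=1$, apart from the choice of sign, $T$ is Horst's iteration for the multivariate eigenvalue problem of $r(\check A)$; see~\cite{CW}.

Let $f$ and $g$ be the even and odd parts of $r$, and put $r_0=r(0)$.
We abbreviate $f(s)$ to $f_s$, $f(\sigma_j)$ to $f_j$, and likewise for $g$.
If $m>n$, we use the singular vectors as coordinates, so that $A=\bigl[\begin{smallmatrix}\Sigma_A\\0\end{smallmatrix}\bigr]$, and we write $U=\bigl[\begin{smallmatrix}U_1\\U_0\end{smallmatrix}\bigr]$ conformally.
Then the filter acts by
\begin{equation}
\label{eq:action}
\hat U_1=f(\Sigma_A)U_1+g(\Sigma_A)W,\qquad
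\hat U_0=r_0U_0,\qquad
\hat W=g(\Sigma_A)U_1+f(\Sigma_A)W.
\end{equation}

We remark that the GSVD needs no separate treatment.
If $B^*B=C_B^*C_B$ with $C_B$ nonsingular, the substitution $W\mapsto C_BW$ turns the iteration of~\cite[Algorithm~2]{LSS} for $(A,B)$ into the one above for $AC_B^{-1}$.

\subsection{The trapezoidal filter}
In Sections~\ref{sec:phantom} and~\ref{sec:failure}, $r$ comes from the trapezoidal rule on the ellipse $\xi=c+a\cos\vartheta+\mathrm ib\sin\vartheta$, where $c=(\alpha+\beta)/2$ and $a=(\beta-\alpha)/2>b>0$.
The number $N$ of nodes is even.
We place them at the usual angles $(2j-1)\pi/N$, which avoid the real axis.
The default parameters in~\cite{LSS} are $N=12$ and $a/b=5$.

Put $d=\sqrt{a^2-b^2}$ and $R=\bigl((a+b)/(a-b)\bigr)^{N/2}$.
With the Chebyshev polynomial $T_N$, the filter is (cf.~\cite{GPTV})
\begin{equation}
\label{eq:filter}
r(x)=\frac{R-R^{-1}}{R+R^{-1}+2T_N\bigl((x-c)/d\bigr)}.
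\end{equation}
Indeed, write $\xi=c+d(\zeta+\zeta^{-1})/2$ and $x=c+d(y+y^{-1})/2$.
Then $r(x)$ is the mean of $\zeta/(\zeta-y)+\zeta/(\zeta-y^{-1})-1$ over the roots of $\zeta^N=-R$, and the mean of $\zeta/(\zeta-y)$ is $R/(R+y^N)$.

Since $c>d$, formula~\eqref{eq:filter} shows the following.
\begin{itemize}
\item For $x>0$ we have $r(x)>r(-x)>0$, and hence $f(x)>g(x)>0$.
\item We have $r(x)>r_0$ on $(0,2c)$, and $r(2c)=r_0$.
\item The function $r(x)$ is strictly decreasing on $[2c,\infty)$, and $r(-x)$ is strictly decreasing on $[0,\infty)$.
\end{itemize}
For $s>2c$, definition~\eqref{eq:theta} reads $\theta(s)=sg_s/(r_0-f_s)$, and $0<\theta(s)<s$.
Moreover, $\theta(s)\to2c$ as $s\downarrow2c$, and $\theta(s)\to0$ as $s\to\infty$.
Thus $\theta$ takes every value in $(0,\alpha+\beta)$.

\section{Phantom Singular Values}
\label{sec:phantom}
The filter prefers the null space of $A^*$ to every singular value above $\alpha+\beta$.
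In subspace iteration, a surplus column would converge to a null vector, with Ritz value zero.
In FEAST-SVD its vanishing right part is normalized at every step, and~\eqref{eq:action} injects that part back into the left one.
The two effects reach a balance, which we now compute.

\subsection{A reduced iteration}
Let $m>n$ and let $A$ have full column rank.
Let the diagonal matrix $\Sigma$ contain any $\ell$ singular values, ordered to come first.
For an $(m-n)\times\ell$ matrix $S$, consider the state
\begin{equation}
\label{eq:state}
\mathcal U=\Span\bmat{\Sigma^{-1}\\0\\S},\qquad
\mathcal W=\Span\bmat{I_\ell\\0}.
\end{equation}

\begin{lemma}
\label{lem:reduced}
Let $K=(\Sigma^{-2}+S^*S)^{1/2}$, $F=f(\Sigma)$, and $G=g(\Sigma)$.
The Ritz values of~\eqref{eq:state} are the eigenvalues of $K^{-1}$.
If $K^{-1}x=\tilde\sigma x$ and $\norm x=1$, the Ritz vectors are
\[
u=\tilde\sigma\bmat{\Sigma^{-1}\\0\\S}x,\qquad w=\bmat{x\\0}.
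\]
They satisfy $A^*u=\tilde\sigma w$ and $\norm{Aw-\tilde\sigma u}^2=\norm{\Sigma x}^2-\tilde\sigma^2$.
The map $T$ preserves the form~\eqref{eq:state} and replaces $S$ by
\begin{equation}
\label{eq:reduced}
S'=r_0S(F+\Sigma GK)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
The first basis in~\eqref{eq:state} becomes orthonormal after multiplication by $K^{-1}$, and the projected matrix is then $K^{-1}$.
So the bases are paired, and the claims about Ritz triplets follow.
Multiply both paired bases by $K$ and apply~\eqref{eq:action}.
The nonzero blocks of $\hat U$ are $\Sigma^{-1}(F+\Sigma GK)$ and $r_0S$, and the nonzero block of $\hat W$ is $G\Sigma^{-1}+FK$.
Both $F+\Sigma GK$ and $G\Sigma^{-1}+FK$ are products of a positive diagonal matrix and a positive definite one, so they are nonsingular.
\end{proof}

\subsection{The attracting fixed points}
A fixed point is \emph{linearly unstable} if the Jacobian of $T$ there has an eigenvalue of modulus greater than one.

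\begin{theorem}
\label{thm:phantom}
Let the singular values of $A$ satisfy
\[
0<\sigma_1<\dots<\sigma_p<\alpha+\beta<\sigma_{p+1}<\dots<\sigma_n,
\qquad p<\ell\leq\min\{n,\,p+m-n\}.
\]
Put $\theta_j=\sigma_j$ for $j\leq p$, and $\theta_j=\theta(\sigma_j)$ for $p<j\leq\ell$.
Let $\mathcal P$ be the set of states~\eqref{eq:state} with
\[
\Sigma=\diag\{\sigma_1,\dots,\sigma_\ell\},\qquad
S^*S=\diag\{\theta_j^{-2}-\sigma_j^{-2}\}_{j=1}^\ell.
\]
\begin{enumerate}
\item[(a)] Every state in $\mathcal P$ is a fixed point of $T$ with Ritz values $\theta_1,\dots,\theta_\ell$.
\item[(b)] Every orbit of $T$ that starts sufficiently near $\mathcal P$ converges geometrically to a state in $\mathcal P$.
\item[(c)] Any other fixed point that has nonzero Ritz values and contains the first $p$ pairs of singular vectors is linearly unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
The first $p$ columns of $S$ vanish, and $K=\diag\{\theta_j^{-1}\}$.
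For $j>p$, the $j$th diagonal entry of $F+\Sigma GK$ is $f_j+\sigma_jg_j/\theta_j=r_0$.
Hence $S'=S$, which proves~(a).
Parts~(b) and~(c) are proved in the Appendix.
\end{proof}

In particular, the state spanned by the first $\ell$ exact pairs of singular vectors is linearly unstable.
The hypotheses describe an open set of matrices, and they concern the small singular values for which the Jordan--Wielandt matrix is usually chosen.

\section{Failure from Almost Every Initial Guess}
\label{sec:failure}
Theorem~\ref{thm:phantom} is local and says nothing about the augmented first iteration.
We now give a family of matrices for which the whole algorithm can be followed globally.
Let $\ell\geq2$, $\sigma\in(\alpha,\beta)$, $s>\alpha+\beta$, and
\begin{equation}
\label{eq:matrix}
A=\bmat{\sigma&0\\0&sI_{2\ell-1}\\0&0}\in\mathbb R^{(3\ell-1)\times2\ell}.
\end{equation}
Write
\[
\theta=\theta(s),\qquad
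q=1-\Bigl(1-\frac{f_s}{r_0}\Bigr)\Bigl(1-\frac{\theta^2}{s^2}\Bigr),\qquad
\mu=\frac{r_0(1+q)}{2r(\sigma)}.
\]
``Almost every'' refers to the invariant measure on initial guesses, which is the distribution of orthonormalized Gaussian blocks.

\begin{theorem}
\label{thm:global}
Assume that
\begin{equation}
\label{eq:H}
r(s)<f_\sigma,\qquad sg_s<\sigma g_\sigma.
\end{equation}
Apply FEAST-SVD, including its augmented first iteration, to~\eqref{eq:matrix}.
For almost every initial guess the following hold.
\begin{enumerate}
\item[(a)] The distances from the desired singular vectors to the trial subspaces tend to zero.
One Ritz value tends to $\sigma$, and the other $\ell-1$ tend to $\theta$.
\item[(b)] If $\theta\neq\sigma$, one Ritz triplet converges to the desired one, up to a scalar of modulus one.
\item[(c)] If $\theta=\sigma$ and $\mu>q$, no Ritz triplet is ever exact, and the smallest residual $\norm{Aw-\tilde\sigma u}$ among the $\ell$ Ritz triplets tends to $\sqrt{(s^2-\sigma^2)/2}$.
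The smallest angle between a right Ritz vector and the desired right singular vector tends to $\pi/4$.
\end{enumerate}
\end{theorem}

In case~(c) the trial subspaces do approach the desired vectors, at the rate $\mu$.
However, the phantoms approach $\sigma$ faster, and the projection can no longer tell them apart.
The proof needs two lemmas.

\subsection{The augmented first iteration}

\begin{lemma}
\label{lem:first}
For almost every initial guess, and in suitable singular coordinates, the first iteration produces a state~\eqref{eq:state} with
\begin{equation}
\label{eq:Ch}
\Sigma=\diag\{\sigma,sI_{\ell-1}\},\qquad
S=C[h,\,I_{\ell-1}],\qquad
C\text{ nonsingular},\quad h\neq0.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:action}, the augmented trial subspaces are spanned by
\[
\bmat{f(\Sigma_A)U_1&g(\Sigma_A)W\\r_0U_0&0}
\qquad\text{and}\qquad
[\,g(\Sigma_A)U_1,\ f(\Sigma_A)W\,].
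\]
Suppose that the upper block of the first matrix and the second matrix, both of order $2\ell$, are nonsingular.
Then the subspaces have the form~\eqref{eq:state}, with $\Sigma_A$ in place of $\Sigma$ and some $(\ell-1)\times2\ell$ matrix $\hat S$.
Suppose also that the first column of $\hat S$ is nonzero and that its other columns have rank $\ell-1$.

These conditions depend only on the spans of $U$ and $W$, and they fail only on an algebraic set.
They hold for $U_1=\bigl[\begin{smallmatrix}I_\ell\\0\end{smallmatrix}\bigr]$, $W=\bigl[\begin{smallmatrix}0\\I_\ell\end{smallmatrix}\bigr]$, and $U_0=[e_1,I_{\ell-1}]$.
So they hold almost everywhere.

A unitary change of the singular vectors belonging to $s$ gives $\hat S=[S,0]$ with $S$ as in~\eqref{eq:Ch}.
The $2\ell$ Ritz values are the eigenvalues of $\diag\{K^{-1},sI_\ell\}$.
Put $\kappa=\sigma^{-2}-s^{-2}>0$.
Then
\begin{equation}
\label{eq:Ks}
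K^2-s^{-2}I=\kappa e_1e_1^*+S^*S\succ0,
\end{equation}
so the eigenvalues of $K^{-1}$ lie in $(0,s)$.
Since $s-\beta>\alpha$, each of them is closer to $(\alpha,\beta)$ than $s$ is.
The algorithm therefore keeps exactly these $\ell$ triplets.
\end{proof}

\subsection{The subsequent iterations}
The vector $h$ measures the coupling between the desired triplet and the others.
We show that it contracts globally but never vanishes.
Put $X=C^*C$, and partition
\[
K=\bmat{k_{11}&k^*\\k&K_{22}},\qquad
v=\kappa(K+s^{-1}I)^{-1}e_1=\bmat{v_1\\v_2},
\]
where $k_{11}$ and $v_1$ are positive scalars.

\begin{lemma}
\label{lem:h}
The step~\eqref{eq:reduced} preserves the form~\eqref{eq:Ch}.
The new vector is $h'=Mh$, where
\begin{equation}
\label{eq:M}
M=\frac{r(s)I+sg_sv_1(K_{22}+s^{-1}I)^{-1}(K_{22}+k_{11}I)^{-1}X}{f_\sigma+\sigma g_\sigma(s^{-1}+v_1)},
\end{equation}
and
\begin{equation}
\label{eq:contract}
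\norm{h'}\leq\max\Bigl\{\frac{r(s)}{f_\sigma},\,\frac{sg_s}{\sigma g_\sigma}\Bigr\}\norm h.
\end{equation}
\end{lemma}

\begin{proof}
The null space of $S$ is spanned by $y=\bigl[\begin{smallmatrix}1\\-h\end{smallmatrix}\bigr]$.
By~\eqref{eq:Ks}, $(K^2-s^{-2}I)y=\kappa e_1$, so $Ky=s^{-1}y+v$.
The null space of $S'$ is therefore spanned by
\[
(F+\Sigma GK)y=\bmat{f_\sigma+\sigma g_\sigma(s^{-1}+v_1)\\-r(s)h+sg_sv_2}.
\]
The first entry is positive.
Hence $S'=C'[h',I]$ with $C'$ nonsingular and
\begin{equation}
\label{eq:hprime}
h'=\frac{r(s)h-sg_sv_2}{f_\sigma+\sigma g_\sigma(s^{-1}+v_1)}.
\end{equation}
The definition of $v$ gives $v_2=-v_1(K_{22}+s^{-1}I)^{-1}k$, and the $(2,1)$ block of $K^2$ gives $(K_{22}+k_{11}I)k=Xh$.
This proves~\eqref{eq:M}.
The second term in the numerator of $M$ is a product of two positive definite matrices, so its eigenvalues are positive.
Thus $M$ is nonsingular and $h'\neq0$.

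It remains to prove $\norm{v_2}\leq v_1\norm h$, since~\eqref{eq:contract} then follows from~\eqref{eq:hprime}.
The functions $\varphi(x)=1/(x+s^{-1})$ and $\psi(x)=1/(x-s^{-1})$ are positive and decreasing on the spectrum of $K$.
We have $v=\kappa\varphi(K)e_1$ and $y=\psi(K)v$.
Write $\langle\varphi\rangle=e_1^*\varphi(K)e_1$, and similarly for other functions.
Chebyshev's inequality for similarly ordered functions, followed by the Cauchy--Schwarz inequality, yields
\[
\frac1{v_1}=\frac{\langle\varphi\psi\rangle}{\langle\varphi\rangle}
\leq\frac{\langle\varphi^2\psi\rangle}{\langle\varphi^2\rangle}
\leq\biggl(\frac{\langle\varphi^2\psi^2\rangle}{\langle\varphi^2\rangle}\biggr)^{1/2}
=\frac{\norm y}{\norm v}.
\]
Squaring gives $1+\norm{v_2}^2/v_1^2\leq1+\norm h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $t$ be the iteration number.
By Lemmas~\ref{lem:first} and~\ref{lem:h} and by~\eqref{eq:H}, the vectors $h_t$ are nonzero and tend to zero geometrically.
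The matrices $S_t$, and hence $C_t$, are bounded.
Indeed, with $D=(\Sigma G)^{-1}F$,
\[
S'=r_0(SK^{-1})\bigl(I-D(D+K)^{-1}\bigr)(\Sigma G)^{-1},
\]
where $\norm{SK^{-1}}\leq1$ and $\norm{(D+K)^{-1}}\leq\norm{D^{-1}}$.

We next determine the limit of $X_t$.
By~\eqref{eq:reduced},
\[
C'=r_0C\,\Psi(h,X),\qquad
\Psi(h,X)=[h,I](F+\Sigma GK)^{-1}\bmat{0\\I}.
\]
The function $\Psi$ is smooth for $X\succeq0$.
It is even in $h$, because changing the sign of $h$ conjugates $K$ by $\diag\{-1,I\}$.
Also $\Psi(0,X)=\bigl(f_sI+g_s(I+s^2X)^{1/2}\bigr)^{-1}$.
Therefore $\Psi(h,X)=\Psi(0,X)\bigl(I+O(\norm h^2)\bigr)$, uniformly for bounded $X$.
The function
\[
\chi(x)=\frac{r_0x}{f_s+g_s\sqrt{1+s^2x^2}}
\]
is increasing.
So, for large $t$, the ordered singular values $x_{i,t}>0$ of $C_t$ satisfy
\[
x_{i,t+1}=\chi(x_{i,t})\bigl(1+O(\norm{h_t}^2)\bigr).
\]

The number $x_*=(\theta^{-2}-s^{-2})^{1/2}$ is a fixed point of $\chi$.
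Furthermore,
\[
\frac{\mathrm d\log\chi}{\mathrm d\log x}
=1-\frac{g_ss^2x^2}{\sqrt{1+s^2x^2}\,\bigl(f_s+g_s\sqrt{1+s^2x^2}\bigr)}
\]
lies in $(0,1)$ for all $x>0$ and equals $q$ at $x_*$.
Put $\delta_t=\max_i\lvert\log(x_{i,t}/x_*)\rvert$.
Then $\delta_{t+1}\leq\delta_t+O(\norm{h_t}^2)$, so $\delta_t$ is bounded.
On the resulting compact range the derivative is bounded away from one, so $\delta_t\to0$.
It follows that
\begin{equation}
\label{eq:delta}
\delta_{t+1}\leq\bigl(q+o(1)\bigr)\delta_t+O(\norm{h_t}^2).
\end{equation}
We conclude that $X_t\to x_*^2I$, $S_te_1\to0$, and $K_t\to\diag\{\sigma^{-1},\theta^{-1}I\}$.
Together with Lemma~\ref{lem:reduced}, this proves~(a) and~(b).

Now let $\theta=\sigma$ and $\tau=\sigma/s$, so that $g_s=\tau(r_0-f_s)$.
Then $K_t\to\sigma^{-1}I$ and $v_1\to\sigma^{-1}-s^{-1}$.
The denominator of~\eqref{eq:M} tends to $r(\sigma)$.
The numerator tends to the identity times
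\[
f_s+(r_0-f_s)\Bigl(\tau+\frac{(1-\tau)^2}2\Bigr)=\frac{r_0(1+q)}2.
\]
Thus $\norm{h_{t+1}}/\norm{h_t}\to\mu$.
Since $\mu>q$, inequality~\eqref{eq:delta} implies $\delta_t=o(\norm{h_t})$.
With $\hat h_t=h_t/\norm{h_t}$, we obtain
\[
K_t^2-\sigma^{-2}I
=\bmat{h_t^*X_th_t&h_t^*X_t\\X_th_t&X_t-x_*^2I}
=x_*^2\norm{h_t}\left(\bmat{0&\hat h_t^*\\\hat h_t&0}+o(1)\right).
\]
The last block matrix has the simple eigenvalues $\pm1$, whose unit eigenvectors have first entries of modulus $1/\sqrt2$.
Its other eigenvalues are zero, with eigenvectors orthogonal to $e_1$.
Hence $\lvert e_1^*x\rvert^2\to1/2$ for two unit eigenvectors $x$ of $K_t$, and $e_1^*x\to0$ for the others.
By Lemma~\ref{lem:reduced}, the squared residual is $(s^2-\sigma^2)(1-\lvert e_1^*x\rvert^2)+o(1)$.
This gives both limits in~(c).

Finally, an exact triplet would have $Sx=0$, so $y$ would be an eigenvector of $K$.
This contradicts $K^2y=s^{-2}y+\kappa e_1$ and $h\neq0$.
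\end{proof}

\subsection{The default quadrature}
It remains to show that case~(c) occurs.

\begin{corollary}
\label{cor:failure}
Let $N=12$, $a/b=5$, $\beta\geq50\alpha>0$, and $\ell\geq2$.
There is a matrix~\eqref{eq:matrix} with condition number below $60$ such that, for almost every initial guess, all Ritz triplets of FEAST-SVD satisfy $\norm{Aw-\tilde\sigma u}>0.7\norm A$ from some iteration on.
\end{corollary}

\begin{proof}
Scale the problem so that $\beta=1$ and $\alpha\leq0.02$.
Then $R=(3/2)^6$, $d=\sqrt{0.96}\,a$, and $1.0206<c/d<1.0623$.
Choose $\sigma=c-d\cos(\pi/12)$, where the Chebyshev term in~\eqref{eq:filter} has $T_{12}=-1$.
Then $0.026<\sigma<0.047$, so $\sigma\in(\alpha,\beta)$, and $(c+\sigma)/d>1.075$.
Evaluating~\eqref{eq:filter} gives
\[
1.19<r(\sigma)<1.2,\qquad r(-\sigma)<0.11,\qquad0.14<r_0<0.5,\qquad r(3c)<2\cdot10^{-6}.
\]
In particular, $f_\sigma>g_\sigma>0.54>r_0$.

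Since $\theta(s)\to2c>\sigma$ as $s\downarrow2c$, and $\theta(3c)<\sigma$, there is an $s\in(2c,3c)\subset(1,1.53)$ with $\theta(s)=\sigma$.
Then $1/60<\tau=\sigma/s<0.047$.
Condition~\eqref{eq:H} holds because $r(s)<r_0<f_\sigma$ and $sg_s=\sigma(r_0-f_s)<\sigma g_\sigma$.

From $f_s-r(-s)=g_s=\tau(r_0-f_s)$ and $r(-s)<r(3c)$, we get
\[
q=\tau+(1-\tau)\frac{r(-s)}{r_0}<0.048,\qquad\text{whereas}\qquad\mu>\frac{0.14}{2.4}>0.058.
\]
So Theorem~\ref{thm:global}(c) applies, and $\sqrt{(1-\tau^2)/2}>0.7$.
\end{proof}

For the interval $(0.02,1)$, the construction gives $\sigma\approx0.0463$ and $s\approx1.070$.
All $\ell$ Ritz values converge to the simple singular value $\sigma$, yet the residuals are bounded away from zero over the whole run.
With a small enough tolerance, depending on the start, no triplet is ever accepted or locked.

The feedback is responsible for this failure.
The $\ell$ largest eigenvalues of $r(\check A)$ are $r(\sigma)$ and $\ell-1$ copies of $r_0$, and all others are positive and strictly smaller.
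Ordinary FEAST on $\check A$ with $\ell$ columns therefore converges from almost every start, with Ritz values tending to $\sigma$ and $0$, and it finds the desired triplet.

\section{Convergence of the Trial Subspaces}
\label{sec:rate}
In Theorem~\ref{thm:global} the trial subspaces capture the desired vectors even though the Ritz vectors fail.
We now prove a general result of this kind.
In this section $A$ and $r$ are arbitrary, and a block that loses rank may be completed in any way.

\subsection{A weighted convergence rate}
Start from a block $Z_0$ with $\ell$ columns, for instance the output of the first iteration.
Let $\mathcal S_t=\mathcal U_t\oplus\mathcal W_t$ be the trial space after $t$ unaugmented steps.

Fix a singular value $\sigma>0$ and a corresponding unit eigenvector $z$ of $\check A$.
Split the spectrum of $\check A$ into disjoint sets $\Lambda_1\subset(0,\infty)$ and $\Lambda_2$, with $\sigma\in\Lambda_1$.
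Let $\mathcal E$ be the invariant subspace for $\Lambda_1$, with $\dim\mathcal E\leq\ell$.
Let $\vartheta_0<\pi/2$ be the largest principal angle between $\mathcal E$ and $\Span(Z_0)$.
Define
\[
\eta_1=\min_{\lambda\in\Lambda_1}\lvert r(\lambda)\rvert\min\Bigl\{1,\frac\lambda\sigma\Bigr\},\qquad
\eta_2=\max_{\lambda\in\Lambda_2}\lvert r(\lambda)\rvert\max\Bigl\{1,\frac{\lvert\lambda\rvert}\sigma\Bigr\},\qquad
\delta=\min_{\lambda\in\Lambda_2}\Bigl\lvert\frac\lambda\sigma-1\Bigr\rvert.
\]

\begin{theorem}
\label{thm:rate}
Suppose that $0<\eta_2<\eta_1$ and
\[
\gamma=\frac{\sqrt2\,\eta_2}{\sqrt{\eta_1^2-\eta_2^2}}\tan\vartheta_0<1.
\]
Then, for all $t\geq1$,
\[
\sin\angle(z,\mathcal S_t)\leq\frac{\gamma}{\sqrt{\delta(1-\gamma^2)}}\Bigl(\frac{\eta_2}{\lvert r(\sigma)\rvert}\Bigr)^{t-1}.
\]
\end{theorem}

No separation of Ritz values is assumed, and the surplus columns need not converge.
The proof starts from the identity behind Saad's bound for Ritz vectors~\cite[Chapter~4]{Saad}.
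It then treats the pairing as an unknown contraction, as in the method of quadratic constraints in control theory~\cite{MR}.

\begin{proof}
Let $U$ and $W$ hold the Ritz vectors at step $t$.
Put $\Theta=U^*AW$ and $Z_\pm=\bigl[\begin{smallmatrix}U\\\pm W\end{smallmatrix}\bigr]/\sqrt2$.
Then $[Z_+,Z_-]$ is an orthonormal basis of $\mathcal S_t$, and $Z_-^*\check Ay=-\Theta Z_-^*y$ for $y\in\mathcal S_t$.
With $H_\pm=(\check A\pm\sigma I)/(2\sigma)$, this gives
\[
Z_+Z_+^*y=(H_++\Delta_tH_-)y\quad\text{for }y\in\mathcal S_t,\qquad
\Delta_t=2\sigma Z_-(\sigma I+\Theta)^{-1}Z_-^*-I.
\]
Since $\Theta\succeq0$, we have $\norm{\Delta_t}\leq1$.
Define $M_t=r(\check A)(H_++\Delta_tH_-)$ on the whole space.
Then $M_t\mathcal S_t\subset\mathcal S_{t+1}$ and $M_tz=r(\sigma)z$.

We construct one indefinite quadratic form that works for every $M_t$.
Put $\omega_\pm=(\lambda\pm\sigma)/(2\sigma)$.
Then $\lvert\omega_+\rvert+\lvert\omega_-\rvert=\max\{1,\lvert\lambda\rvert/\sigma\}$, and $\omega_+-\lvert\omega_-\rvert=\min\{1,\lambda/\sigma\}$ for $\lambda>0$.
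Define
\[
\phi(\lambda)=
\begin{cases}
-\frac12\bigl(\lambda/\sigma-\eta_2^2/r(\lambda)^2\bigr),&\lambda\in\Lambda_1,\\[2pt]
\lvert\omega_-\rvert\bigl(\lvert\omega_+\rvert+\lvert\omega_-\rvert\bigr),&\lambda\in\Lambda_2.
\end{cases}
\]
We claim that, for all scalars $\xi$ and $\zeta$,
\begin{equation}
\label{eq:scalar}
\phi(\lambda)\frac{r(\lambda)^2}{\eta_2^2}\lvert\omega_+\xi+\zeta\rvert^2
\leq\bigl(\phi(\lambda)-\omega_-^2\bigr)\lvert\xi\rvert^2+\lvert\zeta\rvert^2.
\end{equation}
On $\Lambda_2$, this follows from the definition of $\eta_2$ and the Cauchy--Schwarz inequality
\[
\lvert\omega_+\xi+\zeta\rvert^2\leq\bigl(\lvert\omega_+\rvert+\lvert\omega_-\rvert\bigr)\bigl(\lvert\omega_+\rvert\lvert\xi\rvert^2+\lvert\zeta\rvert^2/\lvert\omega_-\rvert\bigr).
\]
On $\Lambda_1$, put $\varepsilon=\eta_2/\lvert r(\lambda)\rvert<\omega_+-\lvert\omega_-\rvert$.
Then $-\phi=(\omega_+^2-\omega_-^2-\varepsilon^2)/2>\lvert\omega_-\rvert\varepsilon$, so $\phi<0$.
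Optimizing over $\zeta$ reduces~\eqref{eq:scalar} to
$\lvert\phi\rvert\omega_+^2\geq(\lvert\phi\rvert+\omega_-^2)(\lvert\phi\rvert+\varepsilon^2)$.
This is equivalent to $\phi^2\geq\omega_-^2\varepsilon^2$, which holds.

Let $V(y)=y^*\phi(\check A)y$.
Sum~\eqref{eq:scalar} over an orthonormal eigenbasis of $\check A$, with $\xi$ and $\zeta$ the coordinates of $y$ and $\Delta_tH_-y$.
Since $\norm{\Delta_t}\leq1$, we obtain
\begin{equation}
\label{eq:V}
V(M_ty)\leq\eta_2^2V(y)\qquad\text{for all }y.
\end{equation}

Write $V(y)=\lvert y\rvert_{\mathrm{out}}^2-\lvert y\rvert_{\mathrm{in}}^2$, separating the contributions of $\Lambda_2$ and $\Lambda_1$.
The space $\Span(Z_0)$ has a subspace $\mathcal Y_0$ of dimension $\dim\mathcal E$ whose vectors make angles at most $\vartheta_0$ with $\mathcal E$.
Let $\mathcal Y=r(\check A)\mathcal Y_0\subset\mathcal S_1$, which has the same dimension.
We have $\phi r^2\leq\eta_2^2$ on $\Lambda_2$, and $\lvert\phi\rvert r^2\geq(\eta_1^2-\eta_2^2)/2$ on $\Lambda_1$.
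Hence $\lvert y\rvert_{\mathrm{out}}\leq\gamma\lvert y\rvert_{\mathrm{in}}$ on $\mathcal Y$.

Let $Q=M_{t-1}\cdots M_1$.
By~\eqref{eq:V}, $V(Qy)<0$ for every nonzero $y\in\mathcal Y$.
So the map taking $y\in\mathcal Y$ to the orthogonal projection of $Qy$ onto $\mathcal E$ is injective, and hence bijective.
Choose $y\in\mathcal Y$ with $Q(y-z)\perp\mathcal E$.
Since $\lvert z\rvert_{\mathrm{in}}^2\leq1/2$,
\[
V(y-z)\leq\gamma^2\lvert y\rvert_{\mathrm{in}}^2-\bigl(\lvert y\rvert_{\mathrm{in}}-\lvert z\rvert_{\mathrm{in}}\bigr)^2\leq\frac{\gamma^2}{2(1-\gamma^2)}.
\]
Since $\phi\geq\delta/2$ on $\Lambda_2$,
\[
\frac\delta2\norm{Qy-r(\sigma)^{t-1}z}^2\leq V\bigl(Q(y-z)\bigr)\leq\eta_2^{2(t-1)}\frac{\gamma^2}{2(1-\gamma^2)}.
\]
The bound follows because $Qy\in\mathcal S_t$.
\end{proof}

\subsection{Sharpness of the weight}
\label{subsec:sharp}
Let $A=\diag\{\sigma,s,s'\}$ with $0<\sigma<s<s'$, and let $\ell=2$ and $\rho>0$.
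Take a filter with $r(\sigma)=1$, $r(-s')=-\rho$, and $r=\rho$ at the other four eigenvalues of $\check A$.
For $\Lambda_1=\{\sigma\}$ we have $\eta_2=\rho s'/\sigma$.

Let $J=\diag\{I,-I\}$, and let $z_\lambda$ be unit eigenvectors of $\check A$ with $Jz_\lambda=z_{-\lambda}$.
Put $v=(z_s+z_{-s'})/\sqrt2$ and $x=(z_s-z_{-s'})/\sqrt2$.
Consider the states
\[
\mathcal S(\epsilon)=\mathcal Y\oplus J\mathcal Y,\qquad\mathcal Y=\Span\{z_\sigma+\epsilon x,\,v\}.
\]
The Ritz vectors of $\check A$ in $\mathcal Y$ are
\[
y_+=z_\sigma+\epsilon\Bigl(x+\frac{s+s'}{2\sigma+s'-s}\,v\Bigr)+O(\epsilon^2),\qquad
y_-=v+O(\epsilon)z_\sigma+O(\epsilon^2),
\]
with a positive and a negative Ritz value, respectively.
The algorithm thus filters $[y_+,Jy_-]$.
We have $r(\check A)Jy_-=\rho Jy_-$, $r(\check A)v=\rho x$, and $r(\check A)x=\rho v$.
Hence $\mathcal S(0)$ is a fixed point, and $T$ maps $\mathcal S(\epsilon)$ to $\mathcal S(\epsilon')$ up to $O(\epsilon^2)$, where
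\[
\epsilon'=\rho\,\frac{s+s'}{2\sigma+s'-s}\,\epsilon.
\]
As $s'\downarrow s$, this multiplier and $\eta_2$ both tend to $\rho s/\sigma$.
So no constant factor can be gained in the rate of Theorem~\ref{thm:rate}.

We remark that if $\rho s>\sigma$ and $s'$ is close to $s$, a state containing the exact triplet is linearly unstable.
This happens although the filter damps every unwanted eigenvector by the factor $\rho$, which can be arbitrarily small.

\section{Conclusions}
\label{sec:conclusions}
Feeding two-sided Ritz vectors back into the filter changes the limiting behavior of FEAST-SVD.
Under the conditions of Theorem~\ref{thm:phantom} it creates attracting phantom singular values, and in Corollary~\ref{cor:failure} these defeat the algorithm from almost every initial guess.
Under a weighted gap condition and from a good starting block, the trial subspaces still capture the desired vectors.

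The phantoms can be removed without more right-hand sides.
If $\bigl[\begin{smallmatrix}0\\W\end{smallmatrix}\bigr]$ is filtered in place of $\bigl[\begin{smallmatrix}U\\W\end{smallmatrix}\bigr]$, then~\eqref{eq:action} shows that both trial subspaces follow ordinary subspace iteration with $f(\Sigma_A)$.
In the setting of Theorem~\ref{thm:phantom} we have $f_j>f_i$ for $j\leq\ell<i$, so all $\ell$ Ritz triplets then converge to singular triplets from almost every start.
Continuing from the unsplit block, as in~\cite{JZ}, also restores linearity.

Our results have two limitations.
The failure in Corollary~\ref{cor:failure} requires the exact equality $\theta(s)=\sigma$, and we have not analyzed rounding errors.
Also, global attraction to the phantoms is proved only for the family~\eqref{eq:matrix}.
Whether it holds for every matrix in Theorem~\ref{thm:phantom} remains open.

\appendix
\section{Stability of the Fixed Points}
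We prove parts~(b) and~(c) of Theorem~\ref{thm:phantom}.
Let
\[
\Phi(x)=\bmat{f(x)&g(x)\\g(x)&f(x)}.
\]
This matrix has the eigenvalues $r(x)$ and $r(-x)$, with eigenvectors independent of $x$.
By the properties of the filter,
\begin{equation}
\label{eq:Phi}
0\prec\Phi(x')\prec\Phi(x)\qquad\text{if }0<x<x'\text{ and }x'>\alpha+\beta.
\end{equation}

Consider a fixed point of the form~\eqref{eq:state}, for any choice of $\ell$ singular values, with $K=\diag\{\theta_j^{-1}\}$.
Nearby states have the form
\[
\mathcal U=\Span\bmat{\Sigma^{-1}\\Y_U\\S+\dot S},\qquad
\mathcal W=\Span\bmat{I\\Y_W}.
\]

\begin{lemma}
\label{lem:jacobian}
The Jacobian of $T$ at such a fixed point is block diagonal.
On $\dot S$ it is the derivative of~\eqref{eq:reduced}.
For each selected index $j$ and each unselected index $i$, it multiplies the vector with entries $(Y_U)_{ij}$ and $(Y_W)_{ij}/\theta_j$ by $D_j^{-1}\Phi(\sigma_i)$, where
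\[
D_j=\diag\{f_j+g_j\sigma_j/\theta_j,\ f_j+g_j\theta_j/\sigma_j\}.
\]
The matrix $D_j-\Phi(\sigma_j)$ is positive semidefinite and singular.
\end{lemma}

\begin{proof}
The blocks $Y_U$ and $Y_W$ enter the Gram matrices and the projected matrix only at second order.
Hence the pairing in the proof of Lemma~\ref{lem:reduced} remains valid to first order.
Let $\Sigma_\perp$ contain the unselected singular values.
To first order, \eqref{eq:action} gives
\begin{align*}
Y_U'&=\bigl(f(\Sigma_\perp)Y_U+g(\Sigma_\perp)Y_WK\bigr)(F+\Sigma GK)^{-1},\\
Y_W'&=\bigl(g(\Sigma_\perp)Y_U+f(\Sigma_\perp)Y_WK\bigr)(G\Sigma^{-1}+FK)^{-1}.
\end{align*}
Reading these entrywise yields $D_j^{-1}\Phi(\sigma_i)$.
Finally,
\[
D_j-\Phi(\sigma_j)=g_j\bmat{\sigma_j/\theta_j&-1\\-1&\theta_j/\sigma_j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phantom}(b)]
For $j\leq\ell<i$ we have $0\prec\Phi(\sigma_i)\prec\Phi(\sigma_j)\preceq D_j$.
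So the eigenvalues of all the $2\times2$ blocks in Lemma~\ref{lem:jacobian} lie in $(0,1)$.

It remains to treat $\dot S$.
At a point of $\mathcal P$, the matrix $\Lambda=F+\Sigma GK$ is diagonal, with $\lambda_j=r(\sigma_j)>r_0$ for $j\leq p$ and $\lambda_j=r_0$ for $j>p$.
Put $E=S^*\dot S+\dot S^*S$.
Differentiating $K^2=\Sigma^{-2}+S^*S$ and~\eqref{eq:reduced} gives
\[
\dot K_{ij}=\frac{E_{ij}}{\theta_i^{-1}+\theta_j^{-1}},\qquad
\dot S'=(r_0\dot S-S\Sigma G\dot K)\Lambda^{-1}.
\]

The subspace $E=0$ is invariant, and $\dot S'=r_0\dot S\Lambda^{-1}$ on it.
It is the direct sum of two parts.
One is the tangent space of $\mathcal P$, where the eigenvalue is one.
The other consists of perturbations of the first $p$ columns orthogonal to the range of $S$, where the eigenvalues are $r_0/r(\sigma_j)<1$.

The quotient by this subspace is parametrized by the entries $E_{ij}$ with $\max\{i,j\}>p$.
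Put $q_j=1$ for $j\leq p$, and $q_j=1-(1-f_j/r_0)(1-\theta_j^2/\sigma_j^2)\in(0,1)$ for $j>p$.
Then $(S^*S)_{jj}\sigma_jg_j=r_0(1-q_j)/\theta_j$ for all $j$.
Substituting into $E'=S^*\dot S'+(\dot S')^*S$, and using $\lambda_j=r_0$ whenever the $j$th column of $S$ is nonzero, we find
\[
E_{ij}'=\frac{r_0^2}{\lambda_i\lambda_j}\cdot\frac{q_i\theta_j+q_j\theta_i}{\theta_i+\theta_j}\,E_{ij}.
\]
These multipliers also lie in $(0,1)$.

Thus $\mathcal P$ is a compact manifold of fixed points, and the Jacobian has spectral radius less than one modulo its tangent space.
Near a point of $\mathcal P$, choose coordinates $(\xi,\zeta)$ in which $\mathcal P$ is the set $\zeta=0$.
In a suitable norm, $T$ contracts $\zeta$ by a fixed factor less than one and changes $\xi$ by $O(\norm\zeta)$.
Every orbit that starts close enough therefore converges geometrically to a point of $\mathcal P$.
\end{proof}

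\begin{proof}[Proof of Theorem~\ref{thm:phantom}(c)]
Take a fixed point as in~(c) that is not linearly unstable.
We show that it lies in $\mathcal P$.
The first $p$ pairs of singular vectors split off.
Let $U$ and $W$ be paired bases of their orthogonal complements in $\mathcal U$ and $\mathcal W$.
These bases have $\ell-p$ columns, and their first $p$ rows vanish.
Since the state is fixed, $\hat U=UL$ for some $L$, and $\Span(\hat W)=\Span(W)$.

Let $\Omega=\diag\{\Sigma_Ag(\Sigma_A)^{-1},I\}\succ0$.
By~\eqref{eq:action},
\[
(U^*\Omega U)L=U_1^*\Sigma_Ag(\Sigma_A)^{-1}f(\Sigma_A)U_1+U^*AW+r_0U_0^*U_0\succ0.
\]
So $L$ is diagonalizable with positive eigenvalues.
Suppose that $Lx=\lambda x$ with $x\neq0$ and $\lambda\neq r_0$.
Then $U_0x=0$ and $(\lambda I-f(\Sigma_A))U_1x=g(\Sigma_A)Wx$.

If $\lambda>r_0$, then $g_j<\lambda-f_j$ for all $j>p$.
This gives $\norm{Ux}<\norm{Wx}$, which is impossible for orthonormal bases.

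If $\lambda<r_0$, we use that $U_0$ has rank less than $\ell-p\leq m-n$.
There is then a nonzero null vector $y$ of $A^*$ orthogonal to $\mathcal U$.
Perturb $U$ to $U+y\zeta$, where $\zeta$ is a small row vector.
The pairing changes only at second order, and $T$ maps $\zeta$ to $r_0\zeta L^{-1}$ to first order.
This map has the eigenvalue $r_0/\lambda>1$, a contradiction.

Hence $L=r_0I$.
On the rows $j>p$, we obtain
\[
U_1=g(\Sigma_A)\bigl(r_0I-f(\Sigma_A)\bigr)^{-1}W,\qquad
\hat W=\nu(\Sigma_A)W,\qquad
\nu=f+\frac{g^2}{r_0-f}.
\]
The value $\nu(x)$ is the least number for which $\diag\{r_0,\nu(x)\}\succeq\Phi(x)$.
By~\eqref{eq:Phi}, $\nu$ is strictly decreasing for $x>\alpha+\beta$.
Since $\Span(W)$ is invariant under $\nu(\Sigma_A)$, it is spanned by right singular vectors, with indices in some set $\mathcal J$.
The formula for $U_1$ then shows that the state has the form~\eqref{eq:state}, with $K$ diagonal and $\theta_j=\theta(\sigma_j)$ for $j\in\mathcal J$.

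If $\mathcal J\neq\{p+1,\dots,\ell\}$, there are $j\in\mathcal J$ and $i\notin\mathcal J$ with $p<i<j$.
By Lemma~\ref{lem:jacobian}, $D_j^{-1}\Phi(\sigma_j)$ has the eigenvalue one.
Since $\Phi(\sigma_i)\succ\Phi(\sigma_j)$, the block $D_j^{-1}\Phi(\sigma_i)$ of the Jacobian has an eigenvalue greater than one.
This contradiction shows that the state lies in $\mathcal P$.
\end{proof}

\end{document}
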